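\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bP}{\mathbf{P}}
\DeclareMathOperator{\NB}{NB}
\DeclareMathOperator{\DLap}{DLap}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}

\title{Almost Single-Message Aggregation in the Shuffle Model:\\ A Short Proof by Translating the Noise}
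\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghazi, Kumar, Manurangsi, Pagh, and Sinha (2021) showed that, in the shuffle model of differential privacy, real numbers or integers can be summed almost as accurately as with the central (Discrete) Laplace mechanism, at an expected cost of $1+o(1)$ short messages per user. We give a short, self-contained proof of this theorem. With a new choice of zero-sum noise, a one-line identity shows that any change of one input is undone by a fixed translation of the noise. The proof also removes the polylogarithmic factors hidden in the original bound on the number of messages.
\end{abstract}

\section{Introduction}

Summation is a standard test of what a trust model for differential privacy (DP) costs in accuracy. In \emph{real summation}, $n$ users hold $x_1,\dots,x_n\in[0,1]$ and an analyzer estimates $\sum_i x_i$. A trusted curator can use the Laplace mechanism with parameter $\eps$, whose mean squared error (MSE) is $2/\eps^2$ \citep{DMNS06}. The \emph{shuffle model} \citep{Bittau17,CSUZZ19,EFMRTT19} replaces the curator by a device that only permutes the users' messages. With exactly one message per user, the error must then grow polynomially in $n$ \citep{BBGN19}. \citet{GKMPS21} discovered that a vanishing fraction of extra messages is enough to approach the curator's accuracy. We reprove their main theorem in a slightly stronger form.

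\begin{theorem}\label{thm:real}
Let $0<\eps\le O(1)$ and $\zeta,\delta\in(0,1/2)$. Real summation has an $(\eps,\delta)$-DP shuffle protocol with MSE at most $2/((1-\zeta)\eps)^2$, the MSE of the Laplace mechanism with parameter $(1-\zeta)\eps$. Its messages have $\frac12\log n+O(\log\frac1\zeta)$ bits, and the expected number of messages of each user is at most
\[
1+O\left(\frac{\log(1/\delta)}{\zeta^{3/2}\sqrt n}+\frac{\log(1/\delta)}{\zeta\eps n}\right)
=1+O_{\zeta,\eps}\left(\frac{\log(1/\delta)}{\sqrt n}\right).
\]
\end{theorem}

As in their work, the substance lies in \emph{$\Delta$-summation}, the version with inputs in $\{0,\dots,\Delta\}$. Here the central benchmark is the Discrete Laplace mechanism, which adds $\DLap(\eps/\Delta)$ noise \citep{GRS12}.

\begin{theorem}\label{thm:int}
Let $0<\eps\le O(1)$, $\gamma,\delta\in(0,1/2)$, and $\Delta\in\N$. Then $\Delta$-summation has an $(\eps,\delta)$-DP shuffle protocol whose error is distributed as $\DLap((1-\gamma)\eps/\Delta)$. Its messages have $\lceil\log\Delta\rceil+1$ bits, and the expected number of messages of each user is at most
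\[
1+O\left(\frac{\Delta\log(1/\delta)}{\gamma\eps n}\right).
\]
\end{theorem}

Neither statement hides a logarithmic factor. In the analysis of \citet{GKMPS21}, the last numerator is $\Delta\log^2\Delta\cdot\log(\Delta/\delta)$.

\subsection{Technical Overview}

We keep the template of \citet{GKMP20,GKMPS21}. Users send their inputs unchanged, and the analyzer adds up everything it receives. Jointly, the users also send a geometric number of $+1$'s, a geometric number of $-1$'s, and random numbers of copies of some zero-sum multisets, called \emph{noise atoms}. We change the privacy argument and the atoms.

\paragraph{One Translation.}
The coordinates of the analyzer's view are correlated, but the noise counts that produce the view are independent, so we work only with the latter. When an input changes from $x$ to $y$, we add a fixed integer vector to the noise counts so that the view stays exactly the same. The change in the sum is absorbed by \emph{increasing} one geometric count: that of the $+1$'s if $x>y$, and that of the $-1$'s otherwise. Increasing a geometric variable multiplies its probability mass by a known constant. At most eight other counts move, and with high probability their masses barely change. Multiplying these ratios proves privacy.

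\paragraph{Two-Digit Atoms.}
It remains to find cheap atoms for which such a translation exists. We write each input with two digits in base $\lceil\sqrt\Delta\rceil$. For example, let $\Delta=100$ and $37=4\cdot10-3$. Start with the atom $\{37,3,-40\}$ and four copies of the atom made of a $10$ and ten $-1$'s. Remove the atoms $\{-40,10,10,10,10\}$ and $\{3,-1,-1,-1\}$. What remains is the message $37$ and thirty-seven $-1$'s. In this way any input can be traded for unit messages. We need $\Delta$ atoms of size at most three and $O(\sqrt\Delta)$ atoms of size $O(\sqrt\Delta)$, which explains the linear cost.

\subsection{Related Work}

\paragraph{The Original Proof.}
To our knowledge, the argument of \citet{GKMPS21} is the only earlier proof of their theorem. It simulates the view by post-processing two auxiliary mechanisms (Theorem~8 in the arXiv version). The first has two correlated outputs and is handled by a hockey-stick divergence computation (Lemma~9). The second answers linear queries (Corollary~11) defined by an integer right inverse of a matrix of atoms; this inverse is built recursively and analyzed by two inductions (Theorem~12). Both rely on an imported theorem about negative binomial noise.

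Here the translation in Theorem~\ref{thm:privacy} replaces the simulation and both auxiliary mechanisms, and identity~\eqref{eq:key} replaces the right inverse and its inductions. The one estimate that we need for negative binomial noise, Lemma~\ref{lem:nb}, is a variant of \citet[Theorem~13]{GKMP20}, and we prove it in full.

\paragraph{Sources of the Techniques.}
Proving DP through an output-preserving injection on the noise is a standard method, often called randomness alignment \citep{ZK17}. The closest precedent for our use of it is the pure-DP binary counting protocol of \citet{GKM24}. Its analysis also shifts a geometric variable upward only, using the $+1$ noise for one ordering of the neighbors and the $-1$ noise with the atom $\{+1,-1\}$ for the other. That protocol concerns $\Delta=1$, and its message count per user grows with $\log n$. Expressing larger inputs through zero-sum atoms is the idea of \citet{GKMPS21}, whose atoms split an integer into two halves. \citet{HM25} split a shift into a quotient and a remainder for another purpose, namely to reduce the variance when $\eps$ is large. Negative binomial shares of Discrete Laplace noise appear in \citet{GX17}, and the rounding of real inputs follows \citet{BBGN20}.

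\subsection{Organization}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:protocol} recalls the template. Section~\ref{sec:proof} proves both theorems, and Section~\ref{sec:concl} comments on tightness.

\section{Preliminaries and Notation}\label{sec:prelim}

We write $\log$ for the binary logarithm and $\N$ for the positive integers. A finite multiset $\ba$ of nonzero integers is identified with its vector of multiplicities, and $|\ba|$ is its size. The vector $\be_j$ stands for the single message $j$. We set $\be_0=\mathbf 0$, since zeros are never sent.

\paragraph{Probability.}
For $r>0$ and $p\in(0,1)$, the negative binomial distribution $\NB(r,p)$ assigns mass $\binom{m+r-1}{m}(1-p)^rp^m$ to each integer $m\ge0$. The case $r=1$ is the geometric distribution. By the binomial series, $W\sim\NB(r,p)$ satisfies
\begin{equation}\label{eq:pgf}
\E[u^W]=\left(\frac{1-p}{1-pu}\right)^r\qquad(0<u<1/p).
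\end{equation}
Hence $n$ independent $\NB(r/n,p)$ variables sum to an $\NB(r,p)$ variable, and $\NB(r,e^{-t})$ has mean $r/(e^t-1)\le r/t$. The Discrete Laplace distribution $\DLap(t)$ has mass proportional to $e^{-t|m|}$ at each integer $m$. It is the law of the difference of two independent $\NB(1,e^{-t})$ variables, and its variance is $1/(2\sinh^2(t/2))\le 2/t^2$.

\paragraph{Differential Privacy in the Shuffle Model.}
Each user independently applies the same randomizer to their input and obtains a multiset of messages. The analyzer receives all messages in uniformly random order. The protocol is \emph{$(\eps,\delta)$-DP} \citep{DMNS06,DKMMN06} if this view $V$ satisfies
\[
\Pr[V(X)\in E]\le e^\eps\Pr[V(X')\in E]+\delta
\]
for all events $E$ and all datasets $X,X'$ that differ in at most one input. The view is a random ordering of the multiset of all messages, so it suffices to prove the inequality for that multiset.

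\section{Generic Protocol Description}\label{sec:protocol}

A \emph{noise atom} is a finite multiset of nonzero integers with sum zero. The protocol is specified by positive reals $\eps^*,\eta,r$ and a finite list $\cS$ of atoms, in which each entry $\ba$ has a \emph{range} $K_\ba\in\N$. The list may contain empty or repeated atoms, and separate entries receive separate noise. Each user runs Algorithm~\ref{alg:rand}. The analyzer outputs the sum of the messages.

\begin{algorithm}[h]
\caption{Randomizer on input $x\in\{0,\dots,\Delta\}$ (all draws are independent)}\label{alg:rand}
\begin{algorithmic}[1]
\STATE Send $x$, unless $x=0$.
\STATE For each $\sigma\in\{+1,-1\}$, draw a count from $\NB(1/n,e^{-\eps^*/\Delta})$ and send $\sigma$ that many times.
\STATE For each $\ba\in\cS$, draw a count from $\NB(r/n,e^{-\eta/K_\ba})$ and send all of $\ba$ that many times.
\end{algorithmic}
\end{algorithm}

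Summing each count over the users gives a vector $\bZ=(Z_+,Z_-,(Z_\ba)_{\ba\in\cS})$ with independent coordinates $Z_\pm\sim\NB(1,e^{-\eps^*/\Delta})$ and $Z_\ba\sim\NB(r,e^{-\eta/K_\ba})$. On the dataset $X=(x_1,\dots,x_n)$, the multiset of all messages is $\bH(X,\bZ)$, where
\begin{equation}\label{eq:view}
\bH(X,\bz):=\sum_{i=1}^n\be_{x_i}+z_+\be_1+z_-\be_{-1}+\sum_{\ba\in\cS}z_\ba\,\ba .
\end{equation}

\subsection{Error and Communication Complexity}

Atoms contribute nothing to the analyzer's sum. Together with the bound on the negative binomial mean, this gives the following.

\begin{observation}\label{obs:cost}
The error is $Z_+-Z_-\sim\DLap(\eps^*/\Delta)$. The expected number of messages of each user is at most
\[
1+\frac1n\left(\frac{2\Delta}{\eps^*}+\frac r\eta\sum_{\ba\in\cS}K_\ba|\ba|\right).
\]
\end{observation}

\section{Parameter Selection and Privacy Proof}\label{sec:proof}

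We first derive privacy from a combinatorial property of $\cS$ (Sections~\ref{sec:generic} and~\ref{sec:nb}). We then exhibit atoms with this property (Section~\ref{sec:atoms}) and set the parameters (Sections~\ref{sec:int} and~\ref{sec:real}).

\subsection{Generic Privacy Guarantee}\label{sec:generic}

\begin{definition}\label{def:exchange}
The list $\cS$ has the \emph{exchange property} if for all $x,y\in\{0,\dots,\Delta\}$ there is an integer vector $\bc=(c_+,c_-,(c_\ba)_{\ba\in\cS})$ with
\begin{equation}\label{eq:exchange}
\be_x-\be_y=c_+\be_1+c_-\be_{-1}+\sum_{\ba\in\cS}c_\ba\,\ba
\end{equation}
such that
\begin{enumerate}
\item[(i)] $c_+,c_-\ge0$ and $c_++c_-\le\Delta$;
\item[(ii)] $|c_\ba|\le K_\ba$ for all $\ba\in\cS$, and at most eight of the $c_\ba$ are nonzero.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:privacy}
If $\cS$ has the exchange property, $r\ge1$, and $\eta\le1/8$, then the protocol is $\big(\eps^*+8\eta,\;8e^{(1-r)/8}\big)$-DP.
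\end{theorem}

The proof uses one estimate, established in Section~\ref{sec:nb}.

\begin{lemma}\label{lem:nb}
Let $r\ge1$, $0<\eta\le1/8$, and $K\in\N$. Let $W\sim\NB(r,e^{-\eta/K})$ have mass function $f$. For every integer $c$ with $|c|\le K$,
\[
\Pr\big[f(W)>e^\eta f(W+c)\big]\le e^{(1-r)/8}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
Let $X'$ arise from $X$ by changing one input from $x$ to $y$, and take $\bc$ from Definition~\ref{def:exchange}. By \eqref{eq:view} and \eqref{eq:exchange},
\[
\bH(X,\bz)=\bH(X',\bz+\bc)\qquad\text{for all }\bz .
\]
Let $f_\ba$ be the mass function of $Z_\ba$. Call a nonnegative integer vector $\bz$ \emph{good} if $f_\ba(z_\ba)\le e^\eta f_\ba(z_\ba+c_\ba)$ whenever $c_\ba\ne0$. By (ii), Lemma~\ref{lem:nb}, and a union bound, $\bZ$ is good except with probability at most $8e^{(1-r)/8}$.

By (i), replacing $(z_+,z_-)$ by $(z_++c_+,z_-+c_-)$ divides the joint mass of the two geometric coordinates by exactly $e^{\eps^*(c_++c_-)/\Delta}\le e^{\eps^*}$. By independence, every good $\bz$ therefore satisfies $\Pr[\bZ=\bz]\le e^{\eps^*+8\eta}\Pr[\bZ=\bz+\bc]$. Sum this over the good $\bz$ for which $\bH(X,\bz)$ lies in a given set $E$. The vectors $\bz+\bc$ are distinct and satisfy $\bH(X',\bz+\bc)\in E$, so
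\[
\Pr[\bH(X,\bZ)\in E]\le e^{\eps^*+8\eta}\Pr[\bH(X',\bZ)\in E]+8e^{(1-r)/8}.\qedhere
\]
\end{proof}

\subsection{Negative Binomial Noise: Proof of Lemma~\ref{lem:nb}}\label{sec:nb}

\begin{proof}
Put $t=\eta/K\le1/8$. For every integer $m\ge r/(2t)$ we have $1\le1+\frac{r-1}{m}\le e^{2t}$, and hence
\[
\frac{f(m)}{f(m-1)}=e^{-t}\left(1+\frac{r-1}m\right)\in[e^{-t},e^t].
\]
Let $M=r/(2t)+K$. If $W\ge M$, this bound applies to each of the $|c|\le K$ unit steps between $W$ and $W+c$, and gives $f(W)\le e^\eta f(W+c)$. For the remaining event, Markov's inequality and \eqref{eq:pgf} with $u=p=e^{-t}$ give
\[
\Pr[W<M]\le e^{tM}\,\E[e^{-tW}]=e^{r/2+\eta}\,(1+e^{-t})^{-r}\le e^{(1-r)/8},
\]
where we used $\eta\le1/8$ and $1+e^{-t}\ge2e^{-t/2}\ge2e^{-1/16}>e^{5/8}$.
\end{proof}

\subsection{Finding the Noise Atoms}\label{sec:atoms}

\begin{theorem}\label{thm:atoms}
For every $\Delta\in\N$ there is a list $\cS$ with the exchange property such that $\sum_{\ba\in\cS}K_\ba|\ba|=O(\Delta)$ and the protocol uses at most $2\Delta$ distinct messages.
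\end{theorem}

\begin{proof}
Let $b=\lceil\sqrt\Delta\rceil$. Write each $j\in\{0,\dots,\Delta\}$ as $j=q_jb-s_j$ with $q_j=\lceil j/b\rceil$, so that $0\le q_j\le q_\Delta\le b$ and $0\le s_j<b$. Let $\cS$ consist of the following multisets, each of which has sum zero.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l|l|c|c}
\text{atom}&\text{indices}&\text{range }K_\ba&\text{bound on }\sum K_\ba|\ba|\\\hline
\bA_j=\be_j+\be_{s_j}+\be_{-q_jb}&0\le j\le\Delta&1&3\Delta\\
\bB_q=\be_{-qb}+q\,\be_b&0\le q\le q_\Delta&1&b(b+1)\\
\bC_s=\be_s+s\,\be_{-1}&0\le s<b&1&b^2\\
\bD=\be_b+b\,\be_{-1}&&b&b(b+1)\\
\bP=\be_1+\be_{-1}&&\Delta&2\Delta
\end{array}
\]
The atoms with index $0$ are empty. The last column sums to $O(\Delta)$.

All positive messages lie in $\{1,\dots,\Delta\}$. The negative ones are $-1$ and $-b,-2b,\dots,-q_\Delta b$. For $\Delta=1$ this is a single value. For $\Delta\ge2$ we have $b\ge2$, so there are at most $1+\lceil\Delta/2\rceil\le\Delta$ negative values.

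For the exchange property, expanding the definitions gives
\begin{equation}\label{eq:key}
\be_j+j\,\be_{-1}=\bA_j-\bB_{q_j}-\bC_{s_j}+q_j\bD .
\end{equation}
Subtract the case $j=y$ from the case $j=x$:
\[
\be_x-\be_y=(\bA_x-\bA_y)-(\bB_{q_x}-\bB_{q_y})-(\bC_{s_x}-\bC_{s_y})+(q_x-q_y)\bD+(y-x)\be_{-1}.
\]
If $x\le y$, this is \eqref{eq:exchange} with $(c_+,c_-)=(0,y-x)$. If $x>y$, rewrite the last term as $(x-y)\be_1-(x-y)\bP$ to obtain \eqref{eq:exchange} with $(c_+,c_-)=(x-y,0)$. In both cases (i) holds. So does (ii): at most six atoms from the first three rows occur, each with coefficient $\pm1$, and the coefficients of $\bD$ and $\bP$ are at most $b$ and $\Delta$ in absolute value.
\end{proof}

\subsection{Specific Parameter Selection: Proof of Theorem~\ref{thm:int}}\label{sec:int}

\begin{proof}
Take $\cS$ from Theorem~\ref{thm:atoms} and set
\[
\eps^*=(1-\gamma)\eps,\qquad \eta=\min\{1,\gamma\eps\}/8,\qquad r=1+8\ln(8/\delta).
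\]
Theorem~\ref{thm:privacy} gives $(\eps,\delta)$-DP, and Observation~\ref{obs:cost} gives the stated error. Our assumptions on $\gamma,\eps,\delta$ imply $\eps^*\ge\eps/2$, $\eta=\Omega(\gamma\eps)$, and $r=O(\log(1/\delta))$. The message bound in Observation~\ref{obs:cost} is thus $1+O\big(\Delta\log(1/\delta)/(\gamma\eps n)\big)$. Each message is encoded by its index in a fixed set of at most $2\Delta$ values, for which $\lceil\log\Delta\rceil+1$ bits suffice.
\end{proof}

\subsection{From Integers to Real Numbers: Proof of Theorem~\ref{thm:real}}\label{sec:real}

\begin{proof}
Set $\Delta=\lceil\eps\sqrt{n/\zeta}\,\rceil$ and $\gamma=\zeta/2$. Each user independently rounds $\Delta x_i$ to $y_i\in\{\lfloor\Delta x_i\rfloor,\lceil\Delta x_i\rceil\}$ so that $\E[y_i]=\Delta x_i$. The users run the protocol of Theorem~\ref{thm:int} on $y_1,\dots,y_n$, and the analyzer divides the result by $\Delta$.

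For two datasets that differ in one input, couple the roundings so that they agree for all other users. The privacy inequality holds conditionally on the two rounded datasets, and hence also on average. Both communication bounds follow by substituting $\Delta\le1+\eps\sqrt{n/\zeta}$ into Theorem~\ref{thm:int}.

The Discrete Laplace noise and the $n$ rounding errors are independent and centered, and each rounding error has variance at most $1/4$. The MSE is therefore at most
\[
\frac{2}{(1-\zeta/2)^2\eps^2}+\frac{n}{4\Delta^2}
\le\frac2{\eps^2}\left(\frac1{(1-\zeta/2)^2}+\frac\zeta8\right)
\le\frac{2}{(1-\zeta)^2\eps^2}.
\]
The last step holds because $u\mapsto(1-u)^{-2}$ has derivative at least $2$ on $[0,1)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Near-central accuracy with $1+o(1)$ messages follows from one identity between multisets and one tail bound. We have not optimized the constants, and we make no claim about practical performance relative to the numerically tuned protocol of \citet{GKMPS21}.

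For constant $\gamma$, $\eps\le1$, and $\delta\le\eps^2/16$, a standard argument shows that the overhead in Theorem~\ref{thm:int} has optimal order among protocols that send each nonzero input unchanged and add input-independent noise messages. Fix $j\in\{1,\dots,\Delta\}$, and let $F$ be the distribution function of the total number of noise messages equal to $j$. Changing one entry of the all-zero dataset to $j$ gives $F(m)\le e^\eps F(m-1)+\delta$. As $F(-1)=0$, it follows that $F(m-1)\le\delta e^{\eps m}/\eps$, which is at most $1/2$ for $m=\lfloor\eps^{-1}\ln(\eps/(2\delta))\rfloor$. Each of the $\Delta$ values thus requires $\Omega(\log(1/\delta)/\eps)$ noise messages in expectation. This argument says nothing about the dependence on $\gamma$, or about protocols that encode their inputs differently.

\begin{thebibliography}{99}\small

\bibitem[Balle et~al.(2019)]{BBGN19}
B.~Balle, J.~Bell, A.~Gasc\'on, and K.~Nissim. The privacy blanket of the shuffle model. In \emph{CRYPTO}, 2019.

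\bibitem[Balle et~al.(2020)]{BBGN20}
B.~Balle, J.~Bell, A.~Gasc\'on, and K.~Nissim. Private summation in the multi-message shuffle model. In \emph{CCS}, 2020.

\bibitem[Bittau et~al.(2017)]{Bittau17}
A.~Bittau et~al. Prochlo: Strong privacy for analytics in the crowd. In \emph{SOSP}, 2017.

\bibitem[Cheu et~al.(2019)]{CSUZZ19}
A.~Cheu, A.~Smith, J.~Ullman, D.~Zeber, and M.~Zhilyaev. Distributed differential privacy via shuffling. In \emph{EUROCRYPT}, 2019.

\bibitem[Dwork et~al.(2006a)]{DKMMN06}
C.~Dwork, K.~Kenthapadi, F.~McSherry, I.~Mironov, and M.~Naor. Our data, ourselves: Privacy via distributed noise generation. In \emph{EUROCRYPT}, 2006.

\bibitem[Dwork et~al.(2006b)]{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem[Erlingsson et~al.(2019)]{EFMRTT19}
\'U.~Erlingsson, V.~Feldman, I.~Mironov, A.~Raghunathan, K.~Talwar, and A.~Thakurta. Amplification by shuffling: From local to central differential privacy via anonymity. In \emph{SODA}, 2019.

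\bibitem[Ghazi et~al.(2020)]{GKMP20}
B.~Ghazi, R.~Kumar, P.~Manurangsi, and R.~Pagh. Private counting from anonymous messages: Near-optimal accuracy with vanishing communication overhead. In \emph{ICML}, 2020. Corrected version: arXiv:2106.04247.

\bibitem[Ghazi et~al.(2021)]{GKMPS21}
B.~Ghazi, R.~Kumar, P.~Manurangsi, R.~Pagh, and A.~Sinha. Differentially private aggregation in the shuffle model: Almost central accuracy in almost a single message. In \emph{ICML}, 2021. arXiv:2109.13158.

\bibitem[Ghazi et~al.(2024)]{GKM24}
B.~Ghazi, R.~Kumar, and P.~Manurangsi. Pure-DP aggregation in the shuffle model: Error-optimal and communication-efficient. In \emph{ITC}, 2024. arXiv:2305.17634.

\bibitem[Ghosh et~al.(2012)]{GRS12}
A.~Ghosh, T.~Roughgarden, and M.~Sundararajan. Universally utility-maximizing privacy mechanisms. \emph{SIAM Journal on Computing}, 41(6), 2012.

\bibitem[Goryczka and Xiong(2017)]{GX17}
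S.~Goryczka and L.~Xiong. A comprehensive comparison of multiparty secure additions with differential privacy. \emph{IEEE Transactions on Dependable and Secure Computing}, 14(5), 2017.

\bibitem[Harrison and Manurangsi(2025)]{HM25}
C.~Harrison and P.~Manurangsi. Infinitely divisible noise for differential privacy: Nearly optimal error in the high $\eps$ regime. arXiv:2504.05202, 2025.

\bibitem[Zhang and Kifer(2017)]{ZK17}
D.~Zhang and D.~Kifer. LightDP: Towards automating differential privacy proofs. In \emph{POPL}, 2017.

\end{thebibliography}

\end{document}
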